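# Low-Gain PI Control Globally Regulates the Melt Interface in a Heated Two-Phase Stefan Model of Screw Extrusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** *In screw extrusion-based 3D printing, the amount of melt in the barrel is set by the interface between granules and molten polymer. Koga, Straub, Diagne and Krstic modeled this process as a two-phase Stefan problem. They proved stability of a backstepping controller when the melt is static and receives no heat, and reported that PI control failed for all the gains they tried. We prove that the same PI law, with gains below an explicit bound, drives the full two-phase model exponentially to any interior setpoint from every bounded initial state. We assume that the barrel and the nozzle supply heat, that both phases have the same barrel heat transfer coefficient, and that the thermal diffusivity of the melt does not exceed that of the solid. Solutions are understood in the enthalpy sense, and the only measurement is the total length of solid. Under the same assumptions, an integrator that halves its own gain achieves exponential regulation without any knowledge of the parameters. In both cases the interface is sharp after a finite time. It is sharp at all times during a setpoint change from rest with sufficiently small PI gains. Finally, our gain bound has order $b^{-2}$ for large screw speed $b$, and every fixed PI tuning is linearly unstable once the screw is fast enough.*

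## 1 Introduction

A screw extruder lets a 3D printer work directly from polymer granules. The granules melt as they travel along a heated barrel, and steady printing requires the solid–liquid interface to stay at a prescribed position. The heat exchange with the barrel and the properties of the feed are rarely known accurately, so a useful controller should not depend on them.

Feedback laws for Stefan problems have been obtained by enthalpy methods [5], by backstepping for one phase [2], and by energy shaping for two phases [3]. These designs use the temperature profile or a model-based estimate of it. In [2, 3] the target temperature is uniformly equal to the melting point, so no heat crosses the interface at equilibrium. An unknown heat loss is treated in [4], which bounds the resulting error but does not remove it. Controllability with a known model is studied in [6, 7].

Koga, Straub, Diagne and Krstic [1] considered a two-phase extruder model with advection and barrel heating, actuated by the inlet heat flux. Their stability theorem assumes a static melt, a barrel at the melting temperature, zero nozzle flux, known parameters, and a setpoint downstream of the initial interface. The heated two-phase model is studied there by simulation. In those simulations no PI tuning was found that stabilized the interface. This raises the question of whether the process can be regulated without a model.

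This paper answers the question, under Assumption 1 below, by:

- proving that PI control of the solid length, with gains below an explicit bound, regulates the two-phase model from every bounded initial enthalpy (Theorem 1),
- giving a self-tuning integrator, free of plant parameters, that achieves exponential regulation for every such extruder (Theorem 2),
- proving that the model validity conditions hold after a finite time, and at all times for a start from rest with small enough gains (Theorem 3),
- and showing that every fixed PI tuning is linearly unstable at high screw speed, while small gains of order $b^{-2}$ work (Theorem 4).

Low-gain integral control of stable plants is a classical idea [8]. It is established for finite-dimensional nonlinear plants [9, 10] and for linear distributed plants [11], and self-tuning versions for linear plants appear in [11, 12]. Nonlinear contraction semigroups are treated in [13] with additional state feedback. Reducing a gain when the error changes sign goes back to Kesten [14]. The difficulty here is that the plant is nonsmooth and degenerate. Heat losses act on the temperature and do not directly damp the latent heat, and mushy zones may form.

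We enclose the state between two steady states, as is common for monotone systems [15]. The main new step shows that the gap between this enclosure and the input is halved in an explicit time, which stays bounded as the screw speed grows. It uses time integration in the manner of Duvaut [16]. The validity result rests on a one-dimensional version, with a heat source, of the principle that flat free boundaries are regular [17]. We prove that version directly.

Section 2 presents the model, Section 3 its steady states, and Section 4 the settling estimate. The controllers are given in Section 5 and analyzed in Section 6. Section 7 treats fast screws, and Section 8 concludes.

## 2 Thermodynamic Model of the Extruder

The solid occupies $(0,s(t))$ and the melt occupies $(s(t),L)$. For $i\in\{s,l\}$, the model of [1] is

$$\partial_tT_i=\alpha_i\partial_x^2T_i-b\,\partial_xT_i+h_i(T_b-T_i),\tag{1}$$

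$$k_s\partial_xT_s(0,t)=-q_f(t),\qquad k_l\partial_xT_l(L,t)=q_m^*,\qquad T_i(s(t),t)=T_m,\tag{2}$$

$$\ell\,\dot s=k_s\partial_xT_s(s,t)-k_l\partial_xT_l(s,t).\tag{3}$$

Here $q_f$ is the control, $b$ is the screw speed, and $T_b$ and $T_m$ are the barrel and melting temperatures. The latent heat per unit volume is $\ell=\rho_s\Delta H$. In terms of conductivities, densities, heat capacities and heat transfer coefficients, $\alpha_i=k_i/(\rho_ic_i)$ and $h_i=\bar h_i/(\rho_ic_i)$. The model validity conditions are

$$T_s\le T_m,\qquad T_l\ge T_m,\qquad 0<s<L.\tag{4}$$

The following assumption holds throughout the paper.

**Assumption 1.** $b>0$, $\;T_b>T_m$, $\;q_m^*>0$, $\;\bar h_s=\bar h_l=:\bar h>0$, and $\alpha_l\le\alpha_s$.

The simulations in [1] have $T_b>T_m$ and $q_m^*>0$. Their polyethylene data give $\alpha_s\approx2.06\cdot10^{-7}$ and $\alpha_l\approx1.57\cdot10^{-7}\ \mathrm{m^2/s}$.

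A hot barrel can start melting the granules upstream of the interface, so arbitrary transients require the enthalpy formulation [18, 19]. Set

$$\kappa=\frac b{\alpha_s},\quad \gamma=\frac{\alpha_s}{\alpha_l}\ge1,\quad n_i=\frac{\bar h}{k_i},\quad \bar n=\max\{n_s,n_l\},\quad F_0=\bar h(T_b-T_m).$$

With $i=s$ below the melting point and $i=l$ above it, define

$$u=k_i(T-T_m),\qquad \Theta(u)=u/\alpha_i,\qquad F(u)=F_0-n_iu.\tag{5}$$

The enthalpy is $e=\Theta(u)+\ell\chi$. The melt fraction $\chi\in[0,1]$ equals $0$ where $u<0$ and $1$ where $u>0$. Both $u$ and $\chi$ are nondecreasing Lipschitz functions of $e$. The plant and its output are

$$e_t=u_{xx}-b\,\Theta(u)_x+F(u),\qquad u_x(0,t)=-q_f(t),\qquad u_x(L,t)=q_m^*,\tag{6}$$

$$s(t)=\int_0^L(1-\chi(x,t))\,dx.\tag{7}$$

By a solution we mean a weak solution such that, on bounded time intervals, $e$ is bounded and weakly continuous in time, and $u\in C(L^2)\cap L^2(H^1)$. Then $s$ is continuous.

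**Remark 1.** A classical solution of (1)–(3) that satisfies (4) solves (6), and (7) is then its interface position. The formulation (6) also allows several fronts, mushy zones, and a fully frozen or fully molten barrel.

For two profiles with difference $w=u_1-u_2$ we write

$$b\,(\Theta(u_1)-\Theta(u_2))=Bw,\qquad F(u_1)-F(u_2)=-nw,\tag{8}$$

where $\kappa\le B\le\gamma\kappa$ and $n$ lies between $n_s$ and $n_l$. We also use the *ramp problem*, in which $\chi=\min\{1,u_+/\nu\}$ for some $\nu>0$.

**Lemma 1.** *For every bounded initial enthalpy and locally bounded input, (6) has a unique solution. Any two solutions satisfy*

$$\int_0^L(e_1-e_2)_+(t)\,dx\le Ce^{Ct}\Big(\int_0^L(e_1-e_2)_+(0)\,dx+\int_0^t(q_{f,1}-q_{f,2})_+\Big),\tag{9}$$

*with $C$ independent of the solutions. The same holds for the ramp problem. If its initial enthalpies converge boundedly in $L^1$, its profiles $u$ converge in $L^2$ to those of (6) as $\nu\to0$.*

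*Proof.* The argument is classical [18, 19], and we recall it because of the boundary terms. Write $d=e_1-e_2$ and $w=ad$, with $0\le a\le\alpha_s$. Let $\mathcal L\varphi=\varphi_{xx}+B\varphi_x-n\varphi$. The weak form gives

$$\Big[\int d\,\varphi\,dx\Big]_0^{t_1}=\iint d\,(\varphi_t+a\mathcal L\varphi)+\int_0^{t_1}\Big((q_{f,1}-q_{f,2})\varphi(0,t)-\big[w(\varphi_x+B\varphi)\big]_{x=0}^{x=L}\Big)dt.$$

Replace the two boundary values of $B$ by smooth functions $\tilde B$ with the same bounds. Solve $\varphi_t+(a+\epsilon)\mathcal L\varphi=0$ backward in time, with $\varphi_x+\tilde B\varphi=0$ at both ends and a terminal value $\psi\in C_c^\infty(0,L)$, $0\le\psi\le1$.

The maximum principle gives $0\le\varphi\le e^{C(t_1-t)}\cosh\Lambda(L-x)$ whenever $\Lambda\tanh\Lambda L>\gamma\kappa$. Multiplying $\varphi$ by a smooth positive factor turns the boundary conditions into Neumann conditions. Testing with the second derivative then bounds $\sup_t\|\varphi_x\|_{L^2}$ and $\iint(a+\epsilon)\varphi_{xx}^2$ independently of $\epsilon$. These estimates use no smoothness of the interior coefficients, so $\varphi$ can be constructed by smoothing them.

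The double integral above is therefore $O(\sqrt\epsilon)$. Let $\epsilon\to0$, then let $\tilde B\to B$ in $L^2$, and take the supremum over $\psi$. This proves (9).

For the ramp problem with $H^1$ data and step inputs, Galerkin's method gives a solution. Comparison with the steady profiles of Lemma 2, which do not depend on $\nu$, bounds $e$. Testing with $u$ bounds $u$ in $L^2(H^1)$ and $e_t$ in $L^2((H^1)')$. Hence $e$ is compact in $C((H^1)')$, and $u$ is compact in $L^2$ because $w^2\le\alpha_sw\,d+O(\nu)$. We can thus pass to the limit in the data, the input and $\nu$. The energy identity gives $u\in C(L^2)$. ∎

## 3 Steady States and Their Ordering

A steady profile for the constant input $q$ solves

$$u''-b\,\Theta(u)'+F(u)=0,\qquad u'(0)=-q,\qquad u'(L)=q_m^*.\tag{10}$$

Fix a margin $s_c\in(0,L)$ from the inlet, and define

$$p_0=\min\Big\{q_m^*,\ \frac{F_0}{\sqrt{\gamma^2\kappa^2+4n_l}}\Big\},\qquad \Gamma=\gamma^2e^{\bar nL/\kappa},\tag{11}$$

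$$a_1=\frac1\Gamma\Big(\frac{n_s}\kappa+(\gamma\kappa+\bar nL)e^{-\kappa s_c}\Big)^{-1},\qquad a_2=\frac{\Gamma\kappa}{n_s(1-e^{-\kappa s_c})},\qquad g=\frac{a_2}{p_0}.\tag{12}$$

**Lemma 2.**

*(a) For each $q\in\mathbb R$, (10) has exactly one solution $u_q$. It depends continuously on $q$, increases strictly with $q$ at every point, and tends uniformly to $\pm\infty$ as $q\to\pm\infty$.*

*(b) We have $u_q'\ge p_0$ wherever $u_q\le0$. Thus $u_q$ has at most one zero. It determines an enthalpy $e_q$ that is solid on $(0,S(q))$ and molten on $(S(q),L)$. The function $S:\mathbb R\to[0,L]$ is nonincreasing and onto. Where $0<S<L$, it is smooth with $S'<0$, and we call its inverse $Q$.*

*(c) For $q'<q\le q_c:=Q(s_c)$,*

$$a_1(q-q')\le u_q-u_{q'}\le a_2(q-q'),\qquad S(q')-S(q)\le g\,(q-q').\tag{13}$$

*Proof.* In the variables $(u,\,u'-b\Theta(u))$ the equation is a globally Lipschitz system. We solve it backward from $u(L)=y$, $u'(L)=q_m^*$.

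*Shape of the profiles.* Suppose that $u\le0$ and $u'\le0$ at some point. Since $F>0$ for $u\le0$, both $u$ and $u'$ are negative to the right of that point. This contradicts $u'(L)>0$. So $u'>0$ wherever $u\le0$, and $u$ has at most one zero.

Let the zero be $\sigma$. Let $\mu_1>0>\mu_2$ be the roots of $\mu^2-\gamma\kappa\mu-n_l$, and put $E_j=e^{\mu_j(L-\sigma)}$. Solving the linear equation in the melt gives, as in [1],

$$u'(\sigma)=p(\sigma):=\frac{(\mu_1-\mu_2)q_m^*+F_0(E_1-E_2)}{\mu_1E_1-\mu_2E_2}.\tag{14}$$

With $\theta=E_2/E_1\in(0,1]$ we have $1/E_1\ge\theta$, and hence

$$p(\sigma)\ge\theta q_m^*+(1-\theta)\frac{F_0}{\mu_1-\mu_2}\ge p_0.$$

In the solid $F\ge\kappa p_0$, so $e^{-\kappa x}(u'-p_0)$ is nonincreasing. It is nonnegative at the right end of the solid, whether that end is $\sigma$ or $L$. Therefore $u'\ge p_0$ in the solid.

*Ordering.* Let $w$ be the difference of two solutions with $w(L)>0$, and put $J=Bw-w'$. Then $J'=-nw$ and $\kappa w(L)\le J(L)\le\gamma\kappa w(L)$. As long as $w>0$ on $[x,L]$, we have $J\ge\kappa w(L)$ there, so $w'\le\gamma\kappa\,(w-w(L)/\gamma)$. It follows that $w\ge w(L)/\gamma$ on $[0,L]$.

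The function $D=J-\kappa w$ satisfies $D(L)\ge0$ and $D'\le\kappa D-nw$. Hence

$$D(x)\ge\int_x^Le^{-\kappa(x'-x)}\,nw\,dx'\ge0.\tag{15}$$

Thus $w\le J/\kappa$ and $-J'\le\bar nJ/\kappa$. This gives $w\le\gamma e^{\bar nL/\kappa}w(L)$, and so $\max w\le\Gamma\min w$.

If both profiles are nonpositive at the inlet, their inputs differ by $-w'(0)=D(0)$. By (15), this is at least a fixed positive multiple of $w(L)$. If both are nonnegative at the inlet, they are nonnegative everywhere, and the same computation applies with $\gamma\kappa$ in place of $\kappa$. So $y\mapsto q$ is an increasing homeomorphism of $\mathbb R$, which proves (a).

*Constants.* For $q'<q\le q_c$ both profiles are solid on $[0,s_c)$, where $D'=\kappa D-n_sw$. Therefore

$$q-q'=n_s\int_0^{s_c}e^{-\kappa x}w\,dx+e^{-\kappa s_c}D(s_c),\qquad 0\le D(s_c)\le(\gamma\kappa+\bar nL)\max w.$$

With $\max w\le\Gamma\min w$, this gives the first part of (13). The second part follows from $u_{q'}'\ge p_0$ between the two interfaces.

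Finally, by (a), each $\sigma\in(0,L)$ is the zero of exactly one profile. Its input $Q(\sigma)$ is smooth in $\sigma$, by (14) and the linear equation in the solid. Since $s_c$ is arbitrary, (13) gives $Q'<0$. ∎

## 4 Estimate of the Settling Time

### 4.1 Step response

Define

$$\tau=\frac{a_2}{a_1}\left[\frac1{h_s}+\Big(1+\frac2{n_ss_c^2}\Big)\Big(\frac{\gamma L}b+\frac{\ell}{\kappa p_0}\Big)\right].\tag{16}$$

The three times in this formula correspond to heat exchange with the barrel, transit along it, and melting.

**Lemma 3.** *Let $e$ be the solution with constant input $q$ and initial state $e_{q'}$. Then $u\to u_q$ uniformly. If $q,q'\le q_c$, then $e(2\tau)$ lies between $e_q$ and $e_{(q+q')/2}$.*

*Proof.* By (9), $e(t)$ lies between $e_q$ and $e_{q'}$. Comparison with its own time shifts then shows that it is monotone in time.

The averages $\int_t^{t+1}u$ satisfy (10) with $\Theta(u)$ and $F(u)$ replaced by their averages and with right side $e(t+1)-e(t)$. They are therefore uniformly Lipschitz and converge uniformly. By monotonicity, so does $u$. The limit solves (10), so it is $u_q$.

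Now let $q,q'\le q_c$ and $\delta=|q-q'|$. Define

$$W=\int_0^{2\tau}|u-u_q|\,dt,\qquad J=b\int_0^{2\tau}|\Theta(u)-\Theta(u_q)|\,dt-W'.$$

Since $u-u_q$ has one sign, integrating (6) in time gives $W\in H^2$, $W'(0)=W'(L)=0$, and

$$J'+\int_0^{2\tau}|F(u)-F(u_q)|\,dt=|e(2\tau)-e_{q'}|\le|e_q-e_{q'}|.\tag{17}$$

By (13), the integral of the right side is at most $I:=(L/\alpha_l+\ell/p_0)\,a_2\delta$. The inlet is solid, so $J(0)=\kappa W(0)$. At a maximum point of $W$ we have $W'=0$, and hence $J\ge\kappa W$. Thus

$$\max W\le W(0)+I/\kappa.$$

To bound $W(0)$, put $Y=W-a_2\delta/h_s$. The material on $[0,s_c)$ is solid at all times, and $h_s=\alpha_sn_s$. So (17) gives $Y''\ge\kappa Y'+n_sY$ there, with $Y'(0)=0$. If $Y(0)>0$, then $Y$ is nondecreasing on this interval, and $Y(s_c)\ge Y(0)(1+n_ss_c^2/2)$. Since $\max Y\le Y(0)+I/\kappa$, we get $Y(0)\le2I/(\kappa n_ss_c^2)$ in either case. Consequently

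$$\max W\le\frac{a_2\delta}{h_s}+\Big(1+\frac2{n_ss_c^2}\Big)\frac I\kappa=a_1\tau\delta.$$

Monotonicity in time and (13) now give

$$|u(2\tau)-u_q|\le\frac W{2\tau}\le\frac{a_1\delta}2\le|u_{(q+q')/2}-u_q|.$$

A steady profile vanishes at no more than one point. Hence an inequality between $u$ and a steady profile implies the same inequality between the enthalpies. ∎

### 4.2 Enclosure for general inputs

Define

$$\underline q(t)=\max\{q:e_q\le e(t)\},\qquad \overline q(t)=\min\{q:e(t)\le e_q\}.$$

The same numbers result if $u$ is used in place of $e$. They are finite, and

$$u_{\underline q}\le u\le u_{\overline q},\qquad S(\overline q)\le s\le S(\underline q).\tag{18}$$

**Corollary 1.** *If $q_f\ge m$ on $[t-2\tau,t]$ and $m\le q_c$, then*

$$(m-\underline q(t))_+\le\tfrac12\,(m-\underline q(t-2\tau))_+.\tag{19}$$

*If $q_f\le m$ on $[t-2\tau,t]$ and $\overline q(t-2\tau)\le q_c$, then*

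$$(\overline q(t)-m)_+\le\tfrac12\,(\overline q(t-2\tau)-m)_+.\tag{20}$$

*For every locally bounded input, as $t\to\infty$,*

$$\liminf q_f\le\liminf\underline q,\qquad\limsup\overline q\le\limsup q_f.\tag{21}$$

*Proof.* If the right side of (19) or (20) vanishes, compare with $e_m$. Otherwise compare with the response to the constant input $m$ that starts from the enclosing steady state, and apply Lemma 3. The same comparison, with the first claim of Lemma 3, gives (21). ∎

## 5 Control Design of the Inlet Heat Flux

Fix a setpoint $s_r\in(0,L)$. Let $q^*=Q(s_r)$, let $T_{\rm eq}$ be the corresponding steady temperature, and put $X=s-s_r$. By (21), the constant input $q^*$ attains the setpoint, but computing it requires the exact model. We use instead the PI law

$$q_f=z+K_PX,\qquad\dot z=K_IX,\qquad K_P\ge0,\quad K_I>0.\tag{22}$$

With $z(0)=q^*$, this is the law tested in [1]. Here $z(0)$ is arbitrary. Let

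$$\Phi(t)=\|T(\cdot,t)-T_{\rm eq}\|_{L^\infty}+|s(t)-s_r|+|z(t)-q^*|.$$

**Theorem 1.** *Let Assumption 1 hold, and compute $g$ and $\tau$ from (12) and (16) with $s_c=s_r/2$. Suppose that*

$$\eta:=K_P+2\tau K_I<\frac{s_r}{6gL}.\tag{23}$$

*Then, for every bounded initial enthalpy and every $z(0)$, the closed loop (6), (7), (22) has a unique global solution, and $\Phi(t)\to0$. Moreover, there are $M,\lambda,\delta_0>0$, independent of the initial state, such that $\Phi(t_0)\le\delta_0$ implies*

$$\Phi(t)\le M\,\Phi(t_0)\,e^{-\lambda(t-t_0)},\qquad t\ge t_0.\tag{24}$$

Condition (23) requires bounds on the parameters. The next controller does not. Choose any initial gain $K_0>0$, any dwell time $t_d>0$ and any $z(0)$. With $t_0=0$, set

$$q_f=z,\qquad\dot z=2^{-j}K_0X\ \text{ on }[t_j,t_{j+1}),\qquad t_{j+1}=\inf\{t\ge t_j+t_d:X(t)=0\}.\tag{25}$$

If the set is empty, the current gain is kept forever.

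**Theorem 2.** *For every plant satisfying Assumption 1, every $s_r\in(0,L)$ and every bounded initial enthalpy, the closed loop (6), (7), (25) has a unique global solution, and $\Phi(t)\to0$ exponentially. The rate may depend on the solution.*

Call a solution *valid* on a time interval if the following hold there. First, $0<s<L$, with $T<T_m$ for $x<s(t)$ and $T>T_m$ for $x>s(t)$. Second, (1)–(3) hold, the condition (3) for almost every $t$.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) Every solution in Theorems 1 and 2 is valid after a finite time.*

*(b) For each compact $\mathcal K\subset(0,L)$ there is $K_*>0$ with the following property. Let $s_0,s_r\in\mathcal K$, let the plant start at the steady state with interface $s_0$, and let $z(0)=Q(s_0)$. If $K_P,K_I\le K_*$, the solution under (22) is valid and has $q_f<0$ for all $t\ge0$, and $\Phi\to0$ exponentially.*

In part (b) the setpoint may lie on either side of $s_0$.

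## 6 Theoretical Analysis of the Closed Loop

### 6.1 Stability under PI control

*Proof of Theorem 1.* We have $\ell|s_1-s_2|\le\|e_1-e_2\|_{L^1}$. By (9), the contraction principle for continuous inputs gives a unique closed-loop solution on intervals of a fixed length, and hence globally.

Define

$$R(t)=\max_{[t-2\tau,t]}|X|,\quad\hat z=\min\{z,q_c\},\quad\underline E=(\hat z-\underline q)_+,\quad\overline E=(\overline q-z)_+.$$

On $[t-2\tau,t]$ we have $|q_f-z|\le K_PR(t)$, and $z$ varies by at most $2\tau K_IR(t)$. Apply (19) with $m=\min\hat z-K_PR(t)$ and (20) with $m=\max z+K_PR(t)$, taking the extrema over this interval. This gives

$$\underline E(t)\le\tfrac12\underline E(t-2\tau)+\eta R(t),\qquad\overline E(t)\le\tfrac12\overline E(t-2\tau)+\eta R(t).\tag{26}$$

The first inequality always holds. The second holds when $\overline q(t-2\tau)\le q_c$.

*Step 1: the inlet region becomes solid.* By (13) and (23), $q_c-q^*\ge s_r/(2g)>3\eta L$. Since $R\le L$, (26) gives $\limsup\underline E\le2\eta L$.

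Let $\epsilon>0$ be small. At late times, $z\ge q^*+2\eta L+2\epsilon$ implies $\underline q\ge q^*+\epsilon$. By (18), it then implies $\dot z\le K_I(S(q^*+\epsilon)-s_r)<0$. Hence

$$\limsup z\le q^*+2\eta L,\qquad\limsup q_f\le q^*+3\eta L<q_c.$$

By (21), both $z$ and $\overline q$ are eventually below $q_c$.

*Step 2: convergence.* Put $E=\max\{\underline E,\overline E\}$ and $\phi=S(z)-s_r$. When $z,\overline q\le q_c$, (13) and (18) give

$$|X-\phi|\le gE.\tag{27}$$

Let $X_\infty$ and $E_\infty$ be the upper limits of $|X|$ and $E$. By (26), $E_\infty\le2\eta X_\infty$.

The set of values of $z$ with $|\phi|\le gE_\infty+\epsilon$ is an interval containing $q^*$. Outside it, at late times, (27) shows that $z$ moves toward $q^*$ with speed at least $K_I\epsilon/2$. So $\limsup|\phi|\le gE_\infty$, and

$$X_\infty\le2gE_\infty\le4g\eta X_\infty.$$

Since $g\eta<1/6$, we get $X_\infty=E_\infty=0$. Thus $z,\underline q,\overline q\to q^*$, and $\Phi\to0$.

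*Step 3: exponential estimate.* By (13) and (18), near the equilibrium $\Phi$ is equivalent to the largest of $|z-q^*|$, $|\underline q-q^*|$ and $|\overline q-q^*|$. Take $t_0=0$, and let $\delta$ be the initial value of this maximum.

Put $g_1=|S'(q^*)|/2$. Choose a neighborhood of $q^*$, lying below $q_c$, on which $|S'|\ge g_1$. We work on an interval $[0,t']$ during which $z$ and $q_f$ stay in this neighborhood. For small $\delta$, comparison keeps $\underline q$ and $\overline q$ there as well.

Up to time $2\tau$, the quantity $N=\sup|q_f-q^*|$ satisfies $N\le\delta+\eta g\max\{\delta,N\}$. So $N\le2\delta$, and $E\le C\delta$ up to that time.

Let $\|f\|=\sup_{[0,t']}e^{\lambda t}|f(t)|$, with $0<\lambda<g_1K_I$. Then

$$\|E\|\le C\delta+e^{2\lambda\tau}\big(\tfrac12\|E\|+\eta\|X\|\big),\qquad\|X\|\le\|\phi\|+g\|E\|,\qquad\|\phi\|\le C\delta+\frac{g\|E\|}{1-\lambda/(g_1K_I)}.$$

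The first two inequalities come from (26) and (27). The third holds because $\dot\phi=-K_I|S'(z)|X$ gives $\frac d{dt}|\phi|\le-g_1K_I(|\phi|-gE)$ whenever $|\phi|>gE$.

As $\lambda\to0$, the loop gain of these three inequalities tends to $4g\eta<2/3$. For small $\lambda$, all three norms are therefore at most $C\delta$, independently of $t'$. If $\delta$ is small, the solution never leaves the neighborhood, and (24) follows. The choice of $\lambda$ depends only on an upper bound for $\tau$ and a lower bound for $g_1K_I$. ∎

**Remark 2.** Theorem 1 also holds if $q_f$ is clipped to a closed interval with $q^*$ in its interior, and the integrator starts in that interval and stops at its ends. Steps 1 and 2 use only that $|q_f-z|\le K_P|X|$, that $|\dot z|\le K_I|X|$, and that $\dot z=K_IX$ when this moves $z$ toward $q^*$. Near the equilibrium the constraint is inactive. Since $q^*\le-p_0$, an actuator that can only cool is sufficient.

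### 6.2 Convergence of the self-tuning controller

*Proof of Theorem 2.* The dwell time prevents the $t_j$ from accumulating, so existence and uniqueness follow as before. Let $K(t)$ be the current gain, and take $s_c=s_r/2$. Then (26) holds with $\eta=2\tau K(t-2\tau)$.

*Case 1: the gain is halved finitely often.* Eventually $X$ has no zeros, so $z$ is monotone and has a limit in $[-\infty,\infty]$. If the limit exceeded $q^*$, then (18) and (21) would give $\limsup X<0$. This would force $z\to-\infty$, a contradiction. A limit below $q^*$ is excluded in the same way. Hence $z,\underline q,\overline q\to q^*$.

Suppose that eventually $X>0$, so that $z$ increases to $q^*$. Then (20) with $m=z(t)$ gives $\overline E(t)\le\frac12\overline E(t-2\tau)$. Also, by (13) and (18),

$$\dot z\ge K\big(g_1(q^*-z)-g\overline E\big)$$

at late times. So $z\to q^*$ exponentially. If eventually $X<0$, use (19) and $\underline E$ instead. In either case, (19) and (20) then show that $\underline q$ and $\overline q$ converge exponentially.

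*Case 2: the gain is halved infinitely often.* Now $K\to0$, so $\underline E\to0$. For each $\epsilon>0$, the inequality $z\ge q^*+\epsilon$ therefore implies $X<0$ at late times. Since $X(t_j)=0$, the integrator is below this level at late times $t_j$, and it cannot cross the level afterward. Hence $\limsup z\le q^*$, and (21) gives $\overline q\le q_c$ eventually.

At each $t_j$, $j\ge1$, (18) gives $\underline q\le q^*\le\overline q$. So $|z(t_j)-q^*|\le E(t_j)$ for large $j$.

Choose $\lambda$ with $e^{2\lambda\tau}=3/2$, fix a late time $t'$, and put $K'=K(t')$. Let $\|f\|=\sup_{[t',t_j]}e^{\lambda t}|f(t)|$. Integrating $\dot z$ *backward* from $t_j$ gives

$$\|z-q^*\|\le\|E\|+(K'/\lambda)\|X\|.$$

From (26) and (27),

$$\|E\|\le C+\tfrac34\|E\|+3\tau K'\|X\|,\qquad\|X\|\le g\big(\|z-q^*\|+\|E\|\big),$$

where $C$ does not depend on $j$. Together these give

$$\|X\|\le8gC+gK'(24\tau+1/\lambda)\|X\|.$$

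Take $t'$ so late that the last coefficient is below one. All three norms are then bounded uniformly in $j$. Letting $j\to\infty$ proves exponential convergence. ∎

### 6.3 Model validity condition

A tight enclosure confines any mushy zone to a short interval. The next lemma shows that the zone then disappears.

**Lemma 4.** *Let $\mathcal I$ be a compact interval of inputs on which $0<S<L$. There is $\epsilon>0$ such that the following holds for all $q\in\mathcal I$. If $\underline q(0)$, $\overline q(0)$ and the values of $q_f$ on $[0,3]$ are within $\epsilon$ of $q$, then the solution is valid on $[2,3]$.*

*Proof.* Let $\sigma=S(q)$. Choose $r>0$, uniformly in $q$, such that $[\sigma-2r,\sigma+2r]\subset(0,L)$ and $u_q'\ge p_0/2$ on $\mathcal N=[\sigma-r,\sigma+r]$.

We work with the ramp problem for $\nu\le\epsilon$, clipping the initial enthalpy between the ramp enthalpies of $u_{q\pm\epsilon}$. The constants $C$ below do not depend on $\nu$, $\epsilon$ or $q$.

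By comparison, $w=u-u_q$ satisfies $|w|\le C\epsilon$. Outside a strip $|x-\sigma|\le C\epsilon$, the profiles $u$ and $u_q$ are in the same pure phase, and $w$ solves a linear equation with constant coefficients. Interior estimates give $|w_x|\le C\epsilon$ at the ends of $\mathcal N$ for $t\ge1$.

*Energy estimates.* Put $\tilde\Theta=\Theta(u)-\Theta(u_q)$ and $\tilde F=F(u)-F(u_q)$. Then

$$e_t=w_{xx}+f,\qquad f=-b\,\tilde\Theta_x+\tilde F.$$

Test this with $w$. The product $e_tw$ is the time derivative of $\int_{e_q}^{e}(u(e')-u_q)\,de'$, where $e_q$ now denotes the ramp enthalpy of $u_q$. That quantity lies in $[0,C\epsilon]$. Integrating the advection term by parts, we obtain $\iint w_x^2\le C\epsilon$.

Moreover,

$$\tilde\Theta_x=\Theta'(u)w_x+(\Theta'(u)-\Theta'(u_q))u_q',$$

and the last term is bounded and supported in the strip. So $\iint f^2\le C\epsilon$.

Write $u_t=ae_t$ and $u_x=ae_x$. Here $a\le\alpha_s$, and $a$ is bounded below by a positive constant depending on $\nu$. Let $\xi$ be a cutoff that equals one on $\mathcal N\times[1,3]$ and vanishes near $t=0$ and near $x=0,L$. Test with $\xi^2u_t$, which is justified by Steklov averaging. Since $u_t^2\le\alpha_s\,ae_t^2$, we get

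$$\int_1^3\!\!\int_{\mathcal N}(ae_t^2+u_t^2)\,dx\,dt\le C\epsilon.\tag{28}$$

*One good time.* Define the flux

$$j=w_x-b\,\tilde\Theta+\int_{\sigma-r}^x\tilde F\,dx'.$$

Then $j_x=e_t$ and $|j-w_x|\le C\epsilon$. By (28), there is $t_1\in[1,2]$ with $\int_{\mathcal N}ae_t^2\,dx\le C\epsilon$. At that time, let $[\sigma-r,x_1]$ be the largest such subinterval of $\mathcal N$ on which $u_x\ge p_0/4$. On it,

$$\int\frac{dx}a\le\frac4{p_0}\int e_x\,dx\le C,\qquad\int|j_x|\,dx\le\Big(\int ae_t^2\,dx\Big)^{1/2}\Big(\int\frac{dx}a\Big)^{1/2}\le C\sqrt\epsilon.$$

Thus $u_x\ge p_0/2-C\sqrt\epsilon$ there. For small $\epsilon$ the interval is therefore all of $\mathcal N$, and $|j(\cdot,t_1)|\le C\sqrt\epsilon$ on $\mathcal N$.

*Persistence.* The flux is a weak solution of

$$j_t=(aj_x)_x-b\,\Theta'(u)\,a\,j_x+\int_{\sigma-r}^xF'(u)u_t\,dx'.$$

The maximum principle and (28) give

$$|j|\le C\sqrt\epsilon+\bar n\int_1^3\!\!\int_{\mathcal N}|u_t|\le C\sqrt\epsilon\qquad\text{on }\mathcal N\times[t_1,3].$$

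Hence $p_0/4\le u_x\le C$ on $\mathcal N\times[2,3]$. This bound and the $L^2$ bound on $u_t$ persist as $\nu\to0$.

The limit profile therefore has exactly one zero, which is $s(t)$ by (7). Equations (1)–(2) hold, and $u_{xx}\in L^2$ on each side of the interface. Integrating (6) over $\mathcal N$ shows that $s\in H^1(2,3)$. Subtracting the equations in the two phases then gives (3) for almost every $t$. ∎

*Proof of Theorem 3.* In Theorems 1 and 2 we have $q_f,\underline q,\overline q\to q^*$. Part (a) follows by applying Lemma 4 on all late time intervals.

For (b), take $s_c=\frac12\min\mathcal K$, with the corresponding $\tau$ and $\eta$, and put $q_0=Q(s_0)$. Extend the solution to $t<0$ by its initial steady state, with $q_f=z=q_0$. The first inequality in (26), with $R$ replaced by $L$, gives $\underline E\le2\eta L$ at all times.

For small gains, it follows that $X<0$ whenever $z>q^*+2\eta L$. So $z\le\max\{q_0,q^*+2\eta L\}$ and $q_f\le q_c$. By comparison, $\overline q\le q_c$. The second inequality in (26) now gives $\overline E\le2\eta L$, and hence $z\ge\min\{q_0,q^*-2\eta L\}$.

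Thus $z$ stays in a fixed compact interval on which $0<S<L$. On any time interval of length three, $q_f$, $\underline q$ and $\overline q$ stay within $(2\eta+3K_I)L$ of the value of $z$ at its start. For small gains, Lemma 4 applies on every such interval. Finally, $z\le-p_0$ gives $q_f<0$ for small $K_P$, and Theorem 1 gives convergence. ∎

## 7 Fast Operating Mode

We now let $b\to\infty$ with all other data fixed.

**Theorem 4.** *Let Assumption 1 hold, and fix $s_r\in(0,L)$.*

*(a) There is $k_*>0$ such that, for all large $b$, (23) holds for $K_P=k_P/b^2$ and $K_I=k_I/b^2$ whenever $0\le k_P\le k_*$ and $0<k_I\le k_*$. For fixed $k_P,k_I$, the rate $\lambda$ can be taken independent of $b$.*

*(b) For any fixed $K_P\ge0$ and $K_I>0$, the linearization of (1)–(3), (22) at the setpoint has an eigenvalue with positive real part for all large $b$.*

*(c) The conclusion of (b) also holds for $K_P=k_P/b^2$ and $K_I=k_I/b^2$ if*

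$$k_I>(h_s+F_0/\ell)\,(k_P+\alpha_sh_sF_0).$$

*Proof.* Write $p=p(s_r)$. By (14), $\gamma\kappa p\to F_0$. The one-sided second derivatives of $u_{q^*}$ at $s_r$ are $\kappa p-F_0$ in the solid and $\gamma\kappa p-F_0$ in the melt. A perturbation $w(x)e^{\omega t}$ of $u$, with $X=e^{\omega t}$, therefore satisfies

$$\alpha_iw''-bw'=(\omega+h_i)w,\qquad w'(L)=0,\qquad w(s_r^\pm)=-p,$$

$$\ell\omega=w'(s_r^-)-w'(s_r^+)-(\gamma-1)\kappa p.$$

The estimates below are uniform for $\operatorname{Re}\omega\ge0$ and $|\omega|\le Cb$, with $C$ fixed. The characteristic roots in the solid are

$$r_+=\kappa+O(1),\qquad r_-=-\frac{\omega+h_s}b\,\big(1+O(1/b)\big).$$

The roots in the melt have the analogous form, and solving there gives $w'(s_r^+)=O(p)$.

In the solid write $w=A_-e^{r_-x}+A_+e^{r_+(x-s_r)}$. The data at $s_r$ give $A_+=O(1)$ and

$$(r_+-r_-)A_-e^{r_-s_r}=r_+w(s_r)-w'(s_r^-)=-\big(\ell\omega+F_0+o(1)\big).$$

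The contribution of $A_+$ at the inlet is exponentially small. The analytic function $Z_b(\omega):=w'(0)$ thus satisfies

$$Z_b(\omega)=\frac{\alpha_s}{b^2}\,(\omega+h_s)(\ell\omega+F_0)\,e^{\omega s_r/b}\,(1+o(1)).\tag{29}$$

The input perturbation is $-Z_b(\omega)e^{\omega t}$. So every root with positive real part of

$$\omega Z_b(\omega)+K_P\omega+K_I=0\tag{30}$$

is an unstable eigenvalue. By Hurwitz's theorem, it suffices to find such a root of a rescaled limit equation.

For (b) with $K_P>0$, put $\omega=2bv/s_r$. The limit equation is $(ve^v)^2=-K_Ps_r^2/(4\alpha_s\ell)$. For $v=\theta(\tan\theta+i)$ with $0<\theta<\pi/2$,

$$ve^v=i\,\frac{\theta}{\cos\theta}\,e^{\theta\tan\theta},$$

which covers the positive imaginary axis. So there is a root with $\operatorname{Re}v>0$. If $K_P=0$, put $\omega=b^{2/3}v$. The limit equation $\alpha_s\ell v^3+K_I=0$ has roots of argument $\pm\pi/3$.

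For (c), multiply (30) by $b^2$. The limit is

$$\alpha_s\,\omega(\omega+h_s)(\ell\omega+F_0)+k_P\omega+k_I=0.$$

By Routh's criterion, it has roots with positive real part under the stated inequality.

For (a), formulas (11), (12) and (16) give

$$\frac g{b^2}\to\frac{\gamma^3}{\alpha_sh_sF_0},\qquad\tau\to\gamma^4\left[\frac1{h_s}+\Big(1+\frac8{n_ss_r^2}\Big)\frac{\gamma\ell}{F_0}\right].$$

This proves (23) for small $k_*$. Differentiating the steady family gives $|S'(q^*)|=1/Z_b(0)$. By (29), $g_1K_I$ has a positive limit, so Step 3 of Section 6.1 gives a uniform rate. ∎

**Remark 3.** By (29), at frequencies well above $h_s$ and $F_0/\ell$, and up to order $b$, a fast extruder acts as a double integrator with a delay and a gain of order $b^2$. This offers an explanation of why trial tuning failed in [1]. The gains and the value of $\bar h$ used there are not reported, so we cannot check that particular run.

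## 8 Conclusions

Under Assumption 1, the heated two-phase extruder can be regulated from any bounded enthalpy by measuring only the length of solid. PI control does so under the explicit bound (23), and the gain-halving integrator does so without parameter information. The interface becomes sharp in finite time. At high screw speed, the order $b^{-2}$ of the bound cannot be increased without admitting linearly unstable tunings.

The constant in (23) is not claimed to be optimal, and validity throughout the transient is proved only for starts from rest with small gains. Unequal heat transfer coefficients, time-varying screw speed, and the nonlinear behavior at large gains remain open.
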